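# A SHORT CONVERGENCE PROOF FOR THE CUBIC-SECANT METHOD OF ONE DIMENSIONAL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give one elementary convergence proof for both versions, exact and finite difference, of the cubic-secant method of Kirjner Neto and Polak. On a continuously differentiable function, any infinite sequence of iterates that has an accumulation point converges to it, and that point is stationary. If the third derivative exists and is locally Lipschitz, and the second derivative at the limit exceeds the curvature threshold of the method, then the convergence is $R$-quadratic. Under the same curvature condition, a locally Lipschitz second derivative gives $R$-rate at least $(1+\sqrt5)/2$.

**Key words.** Cubic-secant method, Armijo rule, finite differences, $R$-order of convergence

**AMS(MOS) subject classification.** primary 65K05; secondary 90C30

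## 1. Introduction

Many algorithms for minimizing a function of several variables call a one-dimensional minimization routine at every iteration. Such a routine should tolerate a poor starting point and converge quickly near a solution, preferably without using second derivatives.

Polynomial interpolation is the usual source of speed, but it has to be safeguarded. The classical secant method has local $R$-rate $(1+\sqrt5)/2$ at a nondegenerate minimizer of a smooth function [8]. Hager [6] and Ghosh and Hager [5] obtain quadratic rates from cubic interpolation, which they safeguard by bracketing. Cassel [3] computes leading error terms for a larger family of interpolation schemes by local series expansion. Kirjner Neto and Polak [7] use a cubic only to estimate the second derivative, and safeguard the resulting step by the Armijo rule [1]. Their main result [7, Theorems 2.10 and 3.10] concerns four times continuously differentiable functions. It states that this method and a finite difference version of it converge $R$-quadratically to any accumulation point at which the second derivative is sufficiently positive. The finite difference version receives a separate and longer analysis, under a global bound on the second derivative.

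In this paper we prove these theorems, and the other convergence theorems of [7], by one short argument under weaker hypotheses. There are three simplifications. We show that the iterates converge *before* showing that their limit is stationary, so that all later estimates are local. We control the finite differences by one inequality, which the exact version satisfies trivially. Finally, we combine two successive errors into a quantity that obeys a one-step recursion. In Section 2, we give the proof. In Section 3, we check that it covers the finite difference version. In Section 4, we compare it with the original.

The individual tools are classical. The description of the accumulation points of a sequence with vanishing steps goes back to Ostrowski [9]; Truong and Nguyen [13] use a result of this kind for the Armijo gradient method. Examining the last rejected Armijo step is standard [2], as is the argument that unit steps are eventually accepted [4]. Our formula for the curvature estimate is of Peano kernel type, and error recursions of the kind we meet are treated in [8, Chapter 9]. Everything we need beyond elementary calculus is proved below.

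## 2. The Cubic-Secant Algorithm

We wish to minimize a continuously differentiable function $f:\mathbb R\to\mathbb R$. The divided difference

$$f[x,y]\triangleq\int_0^1 f'(x+t(y-x))\,dt \tag{2.1}$$

is continuous in $(x,y)$. It equals $(f(y)-f(x))/(y-x)$ if $y\ne x$, and $f'(x)$ if $y=x$. Given distinct iterates $x_{i-1},x_i$ and an increment $\varepsilon_i\ge0$, let

$$d_i\triangleq x_i-x_{i-1},\qquad g_i\triangleq f[x_i,x_i+\varepsilon_i],\qquad \tilde g_i\triangleq f[x_{i-1},x_{i-1}+\varepsilon_i]. \tag{2.2}$$

The method estimates $f''(x_i)$ by $q_i\triangleq p''(x_i)$, where $p$ is the cubic that agrees with $f$ at $x_i$ and $x_{i-1}$ and has slopes $g_i$ and $\tilde g_i$ there. If $c$ is its coefficient of $x^3$, expansion about $x_i$ gives

$$f[x_{i-1},x_i]=g_i-\tfrac12q_id_i+cd_i^2,\qquad \tilde g_i=g_i-q_id_i+3cd_i^2 .$$

Eliminating $c$, we obtain

$$q_i=\frac{4g_i+2\tilde g_i-6f[x_{i-1},x_i]}{d_i}. \tag{2.3}$$

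We leave the increments free, subject only to

$$0\le\varepsilon_i\le\min\{d_i^2,\;g_i^2\}. \tag{2.4}$$

**Cubic-Secant Algorithm 2.1**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, and a curvature threshold $m>0$.

*Data.* Distinct points $x_{-1},x_0\in\mathbb R$. The counter $i$ starts at $0$.

*Step 1.* Choose $\varepsilon_i$ so that (2.4) holds. Stop if $g_i=0$.

*Step 2.* Let $h_i=-g_i/q_i$ if $q_i\ge m$, and $h_i=-g_i$ otherwise.

*Step 3.* Let $\lambda_i$ be the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ for which the trial step $s=\lambda h_i$ satisfies

$$f(x_i+s)-f(x_i)\le\alpha s g_i. \tag{2.5}$$

*Step 4.* Move to $x_{i+1}=x_i+\lambda_ih_i$, increase $i$ by one, and repeat from Step 1. □

The choice $\varepsilon_i\equiv0$ gives the exact version [7, Algorithm 2.1]. The stopping test excludes no infinite sequence: $g_i=0$ would give $x_{i+1}=x_i$ and leave $q_{i+1}$ undefined. Since $sg_i<0$ for every trial step, (2.5) is equivalent to

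$$\frac{f[x_i,x_i+s]}{g_i}\ge\alpha. \tag{2.6}$$

As in [7], the results concern infinite sequences of iterates. All limits and $O(\cdot)$ estimates refer to $i\to\infty$.

**Assumption 2.2.** $f\in C^1(\mathbb R)$. □

**Theorem 2.3.** Let Assumption 2.2 hold, and let $\hat x$ be an accumulation point of an infinite sequence $\{x_i\}$ generated by Algorithm 2.1. Then $x_i\to\hat x$ and $f'(\hat x)=0$.

*Proof.* Let $\mu\triangleq\min\{1,m\}$. Since $|g_i|\ge\mu|h_i|\ge\mu|d_{i+1}|>0$, (2.5) gives

$$f(x_i)-f(x_{i+1})\ge\alpha\mu\,d_{i+1}^2>0 .$$

Hence $f(x_i)$ decreases strictly to $f(\hat x)$, and $d_i\to0$.

Let $I$ be the open interval $(\liminf x_i,\limsup x_i)$. The sequence crosses each point of $I$ infinitely often, with steps tending to zero. Each point of $I$ is therefore an accumulation point, and so $f\equiv f(\hat x)$ on $I$. If $I$ were nonempty, it would be a neighborhood of an accumulation point and would contain iterates with arbitrarily large $i$, contrary to $f(x_i)>f(\hat x)$. Thus $x_i\to\hat x$.

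Suppose that $f'(\hat x)\neq0$. Because $\varepsilon_i\le d_i^2\to0$, the three slopes in (2.3) all tend to $f'(\hat x)$, and so $q_id_i\to0$. The ratio $d_i/h_i$ equals either $-q_id_i/g_i$ or $-d_i/g_i$, whence $d_i/h_i\to0$.

If $\lambda_i<1$, then $s=d_{i+1}/\beta$ was a rejected trial step. But with this $s$ the left side of (2.6) tends to $1$. Consequently $\lambda_i=1$, that is, $d_{i+1}=h_i$, for all large $i$. It follows that $d_i/d_{i+1}\to0$, so $|d_i|$ is eventually strictly increasing. This contradicts $d_i\to0$. □

The rate of convergence depends on the smoothness of $f$, which we measure by an index $r\in\{1,2\}$.

**Assumption 2.4.** The derivative $f^{(r+1)}$ exists and is locally Lipschitz continuous. □

Every function in $C^4(\mathbb R)$ satisfies this with $r=2$.

**Lemma 2.5.** Let Assumption 2.4 hold, let Algorithm 2.1 generate an infinite sequence $x_i\to\hat x$, and put $e_i\triangleq|x_i-\hat x|$. Then $f'(x_i)/g_i\to1$, and

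$$g_i=f''(\hat x)(x_i-\hat x)+O(e_i^2), \tag{2.7}$$

$$q_i=f''(\hat x)+O(e_i+e_{i-1}^r). \tag{2.8}$$

*Proof.* Since $f'$ is locally Lipschitz, (2.1) shows that $g_i-f'(x_i)$ and $\tilde g_i-f'(x_{i-1})$ are $O(\varepsilon_i)$. By (2.4),

$$g_i=f'(x_i)+O(g_i^2). \tag{2.9}$$

By Theorem 2.3, $g_i\to f'(\hat x)=0$. Dividing (2.9) by $g_i$ thus gives $f'(x_i)/g_i\to1$, and hence $g_i=O(|f'(x_i)|)=O(e_i)$. Now (2.7) follows from (2.9) on expanding $f'$ about $\hat x$.

The minimum of two nonnegative numbers is at most their geometric mean, so (2.4) also gives $\varepsilon_i/|d_i|\le|g_i|=O(e_i)$. Therefore $q_i$ differs by $O(e_i)$ from

$$\frac{4f'(x_i)+2f'(x_{i-1})-6f[x_{i-1},x_i]}{d_i}=\int_0^1(4-6t)\,f''(x_i-td_i)\,dt, \tag{2.10}$$

where the equality is one integration by parts. Uniformly in $t\in[0,1]$,

$$f''(x_i-td_i)=\begin{cases}f''(x_i)+O(|d_i|), & r=1,\\[2pt] f''(x_i)-td_if^{(3)}(x_i)+O(d_i^2), & r=2.\end{cases}$$

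Since $\int_0^1(4-6t)\,dt=1$ and $\int_0^1t(4-6t)\,dt=0$, the value of (2.10) is $f''(x_i)+O(|d_i|^r)$. This proves (2.8), because $f''(x_i)=f''(\hat x)+O(e_i)$ and $|d_i|\le e_i+e_{i-1}$. □

**Theorem 2.6.** Let Assumption 2.4 hold, and let an infinite sequence $\{x_i\}$ generated by Algorithm 2.1 have an accumulation point $\hat x$ with $f''(\hat x)>m$. Let $\tau$ be the positive root of $\tau(\tau-1)=r$. Then there is a $\delta\in(0,1)$ such that

$$|x_i-\hat x|\le\delta^{\tau^i}\quad\text{for all large } i. \tag{2.11}$$

Thus the convergence is $R$-quadratic if $r=2$, and has $R$-rate at least $(1+\sqrt5)/2$ if $r=1$.

*Proof.* By Theorem 2.3, $x_i\to\hat x$, so Lemma 2.5 applies. In particular $q_i\to f''(\hat x)>m$. Hence $h_i=-g_i/q_i$ for large $i$, and $h_i\to0$. By Taylor's theorem, for some $\xi_i$ between $x_i$ and $x_i+h_i$,

$$\frac{f[x_i,x_i+h_i]}{g_i}=\frac{f'(x_i)}{g_i}-\frac{f''(\xi_i)}{2q_i}\;\longrightarrow\;\frac12>\alpha .$$

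For large $i$, the unit step therefore passes the test (2.6), and

$$q_i(x_{i+1}-\hat x)=q_i(x_i-\hat x)-g_i .$$

Substituting (2.7) and (2.8) on the right and using $q_i\ge m$ on the left, we find a $C>0$ such that, for large $i$,

$$e_{i+1}\le C\,e_i\,(e_i+e_{i-1}^r). \tag{2.12}$$

Let $u_i\triangleq e_i+e_{i-1}^\tau$, which is positive and tends to zero. Since $1<\tau\le2$, once $u_i\le1$ we have

$$e_i\le u_i\le u_i^{\tau-1},\qquad e_{i-1}^r=(e_{i-1}^\tau)^{\tau-1}\le u_i^{\tau-1}.$$

Hence (2.12) yields

$$u_{i+1}=e_{i+1}+e_i^\tau\le(2C+1)\,u_i^\tau. \tag{2.13}$$

With $v_i\triangleq(2C+1)^{1/(\tau-1)}u_i$, this reads $v_{i+1}\le v_i^\tau$. Fix $j$ so large that this inequality holds for all $i\ge j$ and $v_j<1$. Then $e_i\le v_i\le v_j^{\tau^{i-j}}$ for $i\ge j$, which is (2.11) with $\delta=v_j^{\tau^{-j}}$. □

## 3. The Discrete Cubic-Secant Algorithm

The second version of the method [7, Algorithm 3.1] avoids derivatives by taking positive increments, which it finds by halving. In our notation it is as follows.

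**Discrete Cubic-Secant Algorithm 3.1**

*Parameters.* $\alpha,\beta,m$ as in Algorithm 2.1, $\theta\in(0,1)$, and an initial increment $\varepsilon_{-1}>0$.

*Data.* Distinct points $x_{-1},x_0\in\mathbb R$. The counter $i$ starts at $0$.

*Step 1.* Starting from $\varepsilon=\min\{\varepsilon_{i-1},d_i^2,\theta^i\}$, halve $\varepsilon$ as long as $\varepsilon>|f[x_i,x_i+\varepsilon]|^{2.2}$. Call the result $\varepsilon_i$.

*Steps 2–4.* As in Algorithm 2.1. □

The hypothesis that the sequence of iterates is infinite, made both here and in [7], includes the termination of the halving and of the step size search at each iteration.

**Theorem 3.2.** Let Assumption 2.2 hold, and let $\hat x$ be an accumulation point of an infinite sequence $\{x_i\}$ generated by Algorithm 3.1. Then $x_i\to\hat x$ and $f'(\hat x)=0$. If in addition Assumption 2.4 holds and $f''(\hat x)>m$, then the convergence is $R$-quadratic for $r=2$, and has $R$-rate at least $(1+\sqrt5)/2$ for $r=1$.

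*Proof.* Step 1 gives $\varepsilon_i\le d_i^2$ and, since $\theta^i\le1$,

$$0<\varepsilon_i\le\min\{1,|g_i|^{2.2}\}\le g_i^2 .$$

Thus (2.4) holds and $g_i\ne0$. The sequence is therefore generated by Algorithm 2.1 as well, and Theorems 2.3 and 2.6 apply. □

## 4. Comparison with the Original Proof

Table 1 shows where each convergence result of [7] is recovered. The statement of Assumption 2.8 is missing from our copy of [7]; following the introduction of that paper, we take its smoothness requirement to be $f\in C^4$. The word "quadratically" in [7, Theorem 3.10] refers to the $R$-rate, as the proof there and the abstract show.

| Result in [7] | Conclusion | Exact version | Discrete version |
|---|---|---|---|
| Theorems 2.3, 3.4 | Accumulation points are stationary | Theorem 2.3 | Theorem 3.2 |
| Corollaries 2.5, 3.5 | The whole sequence converges | Theorem 2.3 | Theorem 3.2 |
| Theorems 2.7, 3.8 | $R$-rate at least $(1+\sqrt5)/2$ | Theorem 2.6, $r=1$ | Theorem 3.2, $r=1$ |
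| Theorems 2.10, 3.10 | $R$-quadratic rate | Theorem 2.6, $r=2$ | Theorem 3.2, $r=2$ |

Table 1 - Correspondence of results

Our hypotheses are weaker in each case. We need no lower bound on $f$ and no global bound on $f''$. The first two rows need only $f\in C^1$, with no curvature condition. In the last two rows, $f''(\hat x)>m$ replaces $f''(\hat x)\ge3m$ for the exact version and $f''(\hat x)\ge2m$ for the discrete one.

The original proof imports the Polak-Sargent-Sebastian theorem [11], a rate theorem for secant methods, and an interpolation remainder formula from [12]. None of these is used here. Its five auxiliary results for the discrete version (Lemmas 3.2 and 3.7, and Corollaries 3.3, 3.6 and 3.9) are replaced by (2.9) and the inequality $\varepsilon_i\le|d_ig_i|$. Its four rate proofs become the single proof of Theorem 2.6, with (2.13) in place of the two-step inductions.

Theorem 2.3 also repairs a step. The descent inequalities (2.12) and (3.19) of [7] require an upper bound on $q_i$, which the algorithms do not impose. For example, $f(x)=x^2$ and $m<1$ give $q_i=2$ in the exact version, so that $f'(x_i)h_i=-\frac12f'(x_i)^2$, whereas [7, (2.12)] asserts $f'(x_i)h_i\le-f'(x_i)^2$. Our proof needs only $q_id_i\to0$, which follows from the continuity of $f'$ once the iterates are known to converge.

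To our recollection, the method is also presented in [10, Section 1.7]. We have not had access to that account, and the comparison above is with [7] alone.

## 5. Conclusion

Both versions of the cubic-secant method are instances of one iteration whose increments satisfy (2.4). For $f\in C^1$, an infinite sequence of its iterates with an accumulation point $\hat x$ converges to $\hat x$, which is stationary. The convergence is $R$-quadratic when $f^{(3)}$ is locally Lipschitz and $f''(\hat x)>m$. Any other rule for choosing increments that satisfies (2.4) has the same guarantees.
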